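# The Limits of Going Beyond OWL 2 QL in OBDA: A Dichotomy for Horn-ALCHIQ

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ontology-based data access (OBDA), an expressive ontology can sometimes be traded for a DL-Lite$_R$ ontology and a richer first-order mapping, without changing the answers to conjunctive queries. Botoeva et al. (2016) found two situations in which one can tell whether such a rewriting exists, given conjunctive source queries: the TBox is first-order rewritable for atomic queries, or it is a Horn-ALCHI TBox of depth one. We show that, under the unique name assumption, not a single normal-form Horn-ALCHIQ TBox can be added to these cases. For every fixed TBox that is neither first-order rewritable nor equivalent to a TBox without number restrictions, it is undecidable whether a given schema and mapping yield a rewritable specification. This holds even if each source query has at most one join, and the size of the smallest rewriting has no computable bound. For one fixed TBox with five axioms, the same is true of mappings without joins.

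## 1 Introduction

An OBDA specification connects a relational database to a TBox through a mapping. If the TBox is in DL-Lite$_R$, the logic behind OWL 2 QL, conjunctive queries (CQs) can be translated into first-order (FO) queries over the database (Calvanese et al. 2007). Botoeva et al. (2016) proposed to retain this advantage for Horn-ALCHIQ TBoxes by moving part of their meaning into the mapping. They call the result a *CQ-rewriting* if it preserves all CQ answers. They show that a rewriting always exists if the TBox is FO-rewritable for atomic queries. They also show that its existence is decidable for Horn-ALCHI TBoxes of depth one and conjunctive source queries. Their only negative result needs arbitrary FO source queries, for which satisfiability is already undecidable. The case of conjunctive mappings and number restrictions was left unresolved.

To see why number restrictions matter, suppose that a bank freezes all subaccounts of a frozen account, and that an account has at most one controller:
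$$\mathsf{Frozen}\sqsubseteq\forall \mathsf{sub}.\mathsf{Frozen},\qquad \top\sqsubseteq{\le}1\,\mathsf{ctrl}.\top .$$
With the assertions $\mathtt{BLOCK}(x)\leadsto\mathsf{Frozen}(x)$ and $\mathtt{SUB}(x,y)\leadsto\mathsf{sub}(x,y)$, finding the frozen accounts is a reachability problem, so there is no rewriting. Now add $\mathtt{SUB}(x,y)\leadsto\mathsf{ctrl}(y,x)$ and $\mathtt{SUB}(x,y)\wedge\mathtt{SUB}(y,z)\leadsto\mathsf{ctrl}(z,x)$. In a consistent instance, $\mathtt{SUB}(x,y)$ and $\mathtt{SUB}(y,z)$ imply $x=y$. The recursion stops after one step, and a rewriting exists. The mapping has made two axioms interact although they share no symbol.

In this paper, we determine for each individual TBox whether rewritability is decidable, with the schema and a conjunctive mapping as input.

- Rewritability is decidable **if and only if** the TBox is FO-rewritable for atomic queries or equivalent to a TBox without number restrictions (Theorem 11). It is thus undecidable for the two axioms above. One join per source query suffices.
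- In every undecidable case, no computable function bounds the size of the smallest rewriting (Corollary 12).
- If source queries may contain an inequality, only the FO-rewritable TBoxes remain decidable (Theorem 13).
- For a particular TBox, undecidability needs only projections of tables (Theorem 14).

Without mappings, functional roles do not have this effect on Horn logics: FO-rewritability of CQs is decidable for Horn-SHIF (Bienvenu et al. 2016). It is undecidable for the non-Horn logic ALCF, with the TBox as part of the input (Bienvenu et al. 2014). Boundedness of monadic Datalog is 2ExpTime-complete (Cosmadakis et al. 1988; Benedikt et al. 2015), and becomes undecidable with inequalities (Gaifman et al. 1993; Hillebrand et al. 1995). From the last two papers we take the idea of storing a computation in the database and making all answers true when it contains an error.

Those reductions are free to design their recursive rules, whereas ours must work with an arbitrary given TBox. We therefore extract a recursive gadget from the TBox by pumping. This follows the tree characterizations of Bienvenu et al. (2016) and the reachability gadgets that Lutz and Sabellek (2022) obtain for EL. The approach of classifying individual TBoxes is due to Lutz and Wolter (2012).

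Section 2 fixes notation, and Section 3 characterizes rewritability and recovers the two positive cases. Section 4 extracts the gadget, Section 5 gives the lower bounds, and Section 6 concludes. Proofs are in the appendix.

## 2 Preliminaries

### 2.1 Ontologies

A *role* is a role name or its inverse. A Horn-ALCHIQ TBox $\mathcal T$, always in normal form, consists of axioms $R_1\sqsubseteq R_2$, $R_1\sqcap R_2\sqsubseteq\bot$, and $\sqcap_i A_i\sqsubseteq C$, where $C$ is $\bot$, $A$, $\exists R.A$, $\forall R.A$, or ${\le}1\,R.A$. Here $A$ and the $A_i$ are concept names or $\top$. A DL-Lite$_R$ TBox consists of inclusions and disjointness axioms between roles, and between concepts that are names or of the form $\exists R$.

A number restriction $\sqcap_i A_i\sqsubseteq{\le}1\,R.A$ is *vacuous* if $\mathcal T\models\sqcap_i A_i\sqcap\exists R.A\sqsubseteq\bot$. If all restrictions are vacuous, replacing them by these inclusions gives an equivalent Horn-ALCHI TBox of depth one. Conversely, equivalence to a TBox without number restrictions forces vacuity, since the models of such a TBox are closed under duplicating an element.

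We adopt the unique name assumption. We write $\Sigma$ for the signature of $\mathcal T$, and ABoxes are over $\Sigma$ unless stated otherwise. By $\mathrm{cl}(\mathcal A)$ we denote the set of $\Sigma$-facts over the individuals $\mathrm{ind}(\mathcal A)$ that are entailed by $\langle\mathcal T,\mathcal A\rangle$. If $\mathcal A$ is inconsistent with $\mathcal T$, this is the *full* ABox of all such facts. We admit the empty interpretation, so the empty ABox entails no CQ.

### 2.2 OBDA and Mappings

In a specification $\langle\mathcal T,\mathcal M,\mathcal S\rangle$, $\mathcal S$ is a relational schema without constraints, and $\mathcal M$ is a finite set of assertions $\varphi(\vec x)\leadsto N(\vec x)$ with $N\in\Sigma$. The *source query* $\varphi$ is a constant-free FO query over $\mathcal S$. A finite instance $\mathcal D$ generates the ABox $\mathcal A_{\mathcal M,\mathcal D}$, which contains $N(\vec a)$ for each answer $\vec a$ to $\varphi$.

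A mapping is *conjunctive* if its source queries are CQs. It is *join-free* if each of them is a projection of one table. It is *single-join* if each is a projection of one table, or of the equi-join of two tables on one pair of columns. Self-joins are allowed.

### 2.3 Query Answering and Rewriting

The certain answers to a CQ on $\mathcal D$ are those over $\langle\mathcal T,\mathcal A_{\mathcal M,\mathcal D}\rangle$. In case of inconsistency, all tuples over $\mathrm{ind}(\mathcal A_{\mathcal M,\mathcal D})$ are answers.

**Definition 1** (Botoeva et al. 2016). A *CQ-rewriting* of $\langle\mathcal T,\mathcal M,\mathcal S\rangle$ is a specification $\langle\mathcal T',\mathcal M',\mathcal S\rangle$, with $\mathcal T'$ a DL-Lite$_R$ TBox whose signature includes $\Sigma$, that has the same certain answers for all CQs over $\Sigma$ and all instances of $\mathcal S$.

For fixed $\mathcal T$, the problem $\mathrm{Rew}(\mathcal T)$ asks, given $\mathcal S$ and a conjunctive $\mathcal M$, whether a CQ-rewriting exists. We call $\mathcal T$ *FO-rewritable* (for atomic queries) if, for each $N\in\Sigma$, some FO query returns the $N$-facts of $\mathrm{cl}(\mathcal A)$ on every ABox $\mathcal A$.

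We use the locality of FO (Gaifman 1982): a formula $\varphi(x)$ of quantifier rank $q$ cannot distinguish two elements of a structure whose neighbourhoods of radius $7^q$ are isomorphic. Here two elements are adjacent if they occur in a common tuple.

## 3 Characterizing Rewritability

We first describe entailment in terms of pairs of individuals. The description is a semantic version of the Datalog translation of Eiter et al. (2012).

The *type* $\mathrm{tp}(a)$ of an element of an ABox or interpretation is the set of its concept names, together with $\top$. The *link* of $(a,b)$ is $(\mathrm{tp}(a),\rho,\mathrm{tp}(b))$, where $\rho$ is the set of roles that hold from $a$ to $b$. We allow $a=b$, and order links by componentwise inclusion. For a link $\ell$ or a set of roles $\rho$, we write $\ell(a,b)$ and $\rho(a,b)$ for the corresponding sets of facts.

A type or link is *realizable* if it occurs in a model of $\mathcal T$. Since models are closed under direct products and disjoint unions:

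- **(R1)** realizable links are closed under intersection;
- **(R2)** if $t$ and $t'$ are realizable types, then $(t,\emptyset,t')$ is realizable.

**Definition 2.** An ABox is *saturated* if all its links are realizable. A *clash* consists of an axiom $\sqcap_iA_i\sqsubseteq{\le}1\,R.A$ and an individual that is asserted to be in every $A_i$ and to have two distinct $R$-successors in $A$. A saturated ABox without clashes is *coherent*.

We define an operator $\Phi$ on ABoxes. If $\mathcal A$ has a clash, or a link contained in no realizable link, then $\Phi$ *fails* and returns the full ABox. Otherwise it adds, for all pairs simultaneously, the facts of the least realizable link containing the link of the pair. As there are finitely many links, $\Phi$ is FO-definable.

**Lemma 3.**
1. *A coherent ABox $\mathcal A$ is consistent and satisfies $\mathrm{cl}(\mathcal A)=\mathcal A$.*
2. *For every $\mathcal A$, we have $\Phi^k(\mathcal A)=\mathrm{cl}(\mathcal A)$ for all large $k$. The iteration fails at some point iff $\mathcal A$ is inconsistent.*
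3. *If $\mathcal A$ is consistent, then $\mathrm{cl}(\mathcal A)$ is coherent and is contained in every saturated ABox that contains $\mathcal A$.*

**Lemma 4.** *For a specification with a Horn-ALCHIQ TBox, the following are equivalent:*

1. *it has a CQ-rewriting;*
2. *for each $N\in\Sigma$, an FO query $\varphi_N$ returns the $N$-facts of $\mathrm{cl}(\mathcal A_{\mathcal M,\mathcal D})$ on every $\mathcal D$;*
3. *for each concept name in $\Sigma$, an FO query does so on every $\mathcal D$ for which $\mathcal A_{\mathcal M,\mathcal D}$ is consistent.*

*If the source queries of some rewriting have quantifier rank at most $q$, then the $\varphi_N$ can be chosen of rank at most $q+2$.*

The step from (2) to (1) follows the idea of Botoeva et al. We cannot use their TBox $\mathsf{rew}(\mathcal T)$ as printed, because it loses conjunctions of roles that are forced by number restrictions. For the axioms $A\sqsubseteq\exists R_i.B$ and $R_i\sqsubseteq R$ ($i=1,2$) and $A\sqsubseteq{\le}1\,R.B$, it misses the answer $a$ to $\exists y.\,R_1(x,y)\wedge R_2(x,y)$ over $\{A(a)\}$. Indexing the fresh roles by links repairs this, and gives their two positive results in the form we need.

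**Theorem 5** (after Botoeva et al. 2016). *If $\mathcal T$ is FO-rewritable, then every specification with TBox $\mathcal T$ has a CQ-rewriting. If all number restrictions of $\mathcal T$ are vacuous, then $\mathrm{Rew}(\mathcal T)$ is decidable.*

## 4 Extracting Recursion from a TBox

We now show that a TBox that is not FO-rewritable can send a signal along a chain of identical segments. The chain must stay consistent, and it must derive nothing when the source of the signal is absent.

Consider ABoxes $H$ (the *head*) and $G$ (the *segment*) over disjoint sets of individuals and without loops $R(a,a)$. Fix $h\in\mathrm{ind}(H)$, distinct non-adjacent $\mathit{in},\mathit{out}\in\mathrm{ind}(G)$, and a set $\rho$ of roles. Let $W_n$ consist of $H$, disjoint copies $G_1,\dots,G_n$ of $G$, and the facts $\rho(\mathit{out}_{m-1},\mathit{in}_m)$ for $1\le m\le n$, where $\mathit{out}_0=h$.

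**Definition 6.** These data, together with a concept name $B$ such that $B(\mathit{out})\notin G$, form a *wire* if

- **(W1)** $G$ is saturated and $(\mathrm{tp}_G(\mathit{out}),\rho,\mathrm{tp}_G(\mathit{in}))$ is realizable;
- **(W2)** for all $n\ge1$, $W_n$ is consistent and entails $B(\mathit{out}_n)$.

Let $W_n^-$ be $W_n$ without the facts that mention individuals of $H$. It is saturated by (W1) and (R2), and has no clash by (W2). By Lemma 3, it does not entail $B(\mathit{out}_n)$.

In the bank example, we can take $H=\{\mathsf{Frozen}(h)\}$, $\rho=\{\mathsf{sub}\}$, $B=\mathsf{Frozen}$, and for $G$ a $\mathsf{sub}$-path of length two. In general the segment is a tree, since a signal may have to enter a side branch and return before it can proceed.

**Theorem 7.** *A Horn-ALCHIQ TBox has a wire iff it is not FO-rewritable. This property is decidable.*

## 5 Encoding Computations in Mappings

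### 5.1 Machines and Tables

A *queue machine* $Q$ has a finite alphabet $\Lambda$, a symbol $s_0\in\Lambda$, and a partial function $\delta:\Lambda^2\to\Lambda\times\{0,1\}$. Its run starts with $p_0=0$ and continues by
$$\delta(s_m,s_{p_m})=(s_{m+1},d),\qquad p_{m+1}=p_m+d,$$
until $\delta$ is undefined. We consider only machines in which no two consecutive steps have $d=0$, so $\lfloor m/2\rfloor\le p_m\le m$. Halting is undecidable for such machines (Appendix A.3).

We store runs in tables, whose rows *state* auxiliary facts about values called *cells*.

- The table $\mathtt{Init}$ has a cell column $x$. A row states $\mathit{Ptr}(x,x)$ and gives $x$ the label $s_0$. We call its cell *initial*.
- Each transition $\delta(s,s')=(s'',d)$ has a table with cell columns $x,y,u,v$. If $d=0$, then $v$ is another name for the column $u$. A row gives $x,u,y$ the labels $s,s',s''$, respectively. It states $\mathit{Step}(x,y)$, $\mathit{Succ}(x,y)$, $\mathit{Ptr}(x,u)$, $\mathit{Ptr}(y,v)$, and, if $d=1$, also $\mathit{Succ}(u,v)$.

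**Lemma 8.** *Suppose that $\mathit{Succ}$ and $\mathit{Ptr}$ are functional and that no cell has two labels. If a $\mathit{Step}$-path of length $n$ starts at an initial cell, then $Q$ makes at least $n$ steps.*

### 5.2 A Mapping for an Arbitrary TBox

Let $\mathcal T$ have a wire and a non-vacuous restriction $\sqcap_iA_i\sqsubseteq{\le}1\,R.A$. Choose a realizable link $\kappa=(t,\sigma,t')$ with all $A_i\in t$, $R\in\sigma$, and $A\in t'$. Then $\kappa(c,e)\cup\kappa(c,e')$ has a clash whenever $e\ne e'$.

We use $\kappa$ to enforce the hypotheses of Lemma 8, and lay the wire along $\mathit{Step}$. There are two obstacles. First, $\mathcal T$ need not have a disjointness axiom that keeps the two gadgets apart. Second, $\kappa$ may be incompatible with the types in the wire, so we cannot force wire individuals to be unique. We resolve the first by collapsing overlapping rows to a single value, and the second by making duplicates interchangeable.

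For each cell column $z$, add an *owner* column $\bar z$. Add a column $w_g$ to $\mathtt{Init}$ for each $g\in\mathrm{ind}(H)$, and to every transition table for each $g\in\mathrm{ind}(G)$. This defines the schema $\mathcal S_Q$. The *sort* of a column is "cell", "owner", or $g$, respectively.

A pair $(i,j)$ of columns, from any tables, is *forbidden* if they have different sorts, or they receive different labels, or $i$ is the column $x$ of $\mathtt{Init}$ and $j$ is a column $y$. We impose the following constraints on all rows $r,r'$ of the relevant tables.

- **(C1)** $r.i=r'.j\Rightarrow r.z=r'.z'$, if $r$ states $P(i,z)$ and $r'$ states $P(j,z')$, for $P\in\{\mathit{Succ},\mathit{Ptr},\mathit{Step}^-\}$.
- **(C2)** $r.w_g=r'.w_g\Rightarrow r.x=r'.x$.
- **(C3)** $r.i=r'.j\Rightarrow r.x=r.f$, for each forbidden pair $(i,j)$ and each column $f$ of $r$.

Every constraint has the form $J\Rightarrow r.z=\xi$, where $J$ is one join condition and $z$ is a cell column. The single-join mapping $\mathcal M_Q$ is given below. Each line stands for one assertion per choice of tables and per generated fact.

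| | Source | Generated facts | Range |
|---|---|---|---|
| M1 | $r$ | $\kappa(r.\bar z,r.z)$ | cell columns $z$ |
| M2 | $J$ | $\kappa(r.\bar z,\xi)$ | constraints $J\Rightarrow r.z=\xi$ |
| M3 | $r$ | $C(r.w_g)$ | $C(g)\in G\cup H$ |
| M4 | $r.x=r'.x$ | $P(r.w_g,r'.w_{g'})$ | $P(g,g')\in G\cup H$ |
| M5 | $r.x=r'.x$ | $\rho(r.w_h,r'.w_{\mathit{in}})$ | $\mathtt{Init}$ row $r$, transition row $r'$ |
| M6 | $r.y=r'.x$ | $\rho(r.w_{\mathit{out}},r'.w_{\mathit{in}})$ | transition rows $r,r'$ |

A violated constraint produces a clash through M1 and M2. If all constraints hold, M2 adds nothing to M1.

**Lemma 9.** *If $Q$ halts, then $\langle\mathcal T,\mathcal M_Q,\mathcal S_Q\rangle$ has a CQ-rewriting.*

**Lemma 10.** *If $\langle\mathcal T,\mathcal M_Q,\mathcal S_Q\rangle$ has a CQ-rewriting whose source queries have quantifier rank at most $q$, then $Q$ halts in fewer than $2^{1+7^{q+2}}$ steps.*

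Together with Theorems 5 and 7, these lemmas give our main result.

**Theorem 11.** *Let $\mathcal T$ be a Horn-ALCHIQ TBox in normal form. Under the unique name assumption, $\mathrm{Rew}(\mathcal T)$ is decidable iff $\mathcal T$ is FO-rewritable or all its number restrictions are vacuous. Otherwise, it is undecidable already for single-join mappings. Given $\mathcal T$, one can decide which case applies.*

**Corollary 12.** *Fix $\mathcal T$ in the undecidable case. No computable function of $(\mathcal M,\mathcal S)$ bounds the least quantifier rank, and hence the least size, of a CQ-rewriting for all rewritable single-join specifications. In particular, every algorithm that terminates on all such pairs $(\mathcal M,\mathcal S)$, rewritable or not, fails to output a CQ-rewriting for some rewritable one.*

Botoeva et al. obtain a finite mapping by cutting Datalog expansions at a depth $k$, assisted by a boundedness oracle. For each of these TBoxes, no computable choice of $k$ and of the oracle makes their procedure complete on all rewritable inputs.

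### 5.3 Other Mapping Languages

An inequality in the source queries can take the place of the number restriction. This strengthens the undecidability result of Botoeva et al., whose proof uses one TBox and arbitrary FO queries.

**Theorem 13.** *Fix a Horn-ALCHIQ TBox $\mathcal T$, and let source queries be CQs with at most one inequality. The existence of a CQ-rewriting is decidable iff $\mathcal T$ is FO-rewritable.*

If we may choose the TBox, joins are not needed.

**Theorem 14.** *Let $\mathcal T_0$ consist of $A\sqsubseteq\forall\mathit{Step}.A$, $\ \mathit{End}\sqcap\mathit{Mid}\sqsubseteq\bot$, and $\top\sqsubseteq{\le}1\,P.\top$ for $P\in\{\mathit{Succ},\mathit{Ptr},F\}$. Then $\mathrm{Rew}(\mathcal T_0)$ is undecidable for join-free mappings, and Corollary 12 holds for $\mathcal T_0$ and join-free mappings.*

## 6 Conclusions

For Horn-ALCHIQ and conjunctive mappings, the two known cases in which CQ-rewritability can be decided are the only ones, TBox by TBox. Three questions remain: *(i)* the corresponding classification for join-free mappings; *(ii)* the complexity of $\mathrm{Rew}(\mathcal T)$ for each Horn-ALCHI TBox; and *(iii)* the effect of adding transitive roles or dropping the unique name assumption.

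## A Appendix

### A.1 Proofs of Section 3

An application of $\Phi$ that does not fail has two properties.

- **(P1)** It joins no new pair by a role, and it acts on each connected component separately. Indeed, by (R1) and (R2), a pair without roles only raises each of its two types to the least realizable type above it.
- **(P2)** If it adds no concept fact, its result is saturated. Indeed, each pair then receives exactly its least realizable link, since the links chosen for $(a,b)$ and $(b,a)$ are inverse to each other.

**Proof of Lemma 3.** (1) Let $t$ be a realizable type and $\alpha$ an axiom $\sqcap_iA_i\sqsubseteq\exists R.A$ with all $A_i\in t$. By (R1), there is a least realizable link $\ell(t,\alpha)$ of the form $(t,\rho,t')$ with $R\in\rho$ and $A\in t'$. It has the following property.

> $(*)$ In a model of $\mathcal T$, if $\mathrm{tp}(d)\supseteq t$ and $e$ is an $R$-successor of $d$ in $A$, then the link of $(d,e)$ contains $\ell(t,\alpha)$.

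This holds because the intersection of the two links is again realizable and of the stated form.

Starting from $\mathcal A$, repeatedly and fairly choose an element $d$ that violates some existential axiom $\alpha$. Attach a fresh element $e$ so that $(d,e)$ has the link $\ell(\mathrm{tp}(d),\alpha)$. By (R2), this preserves saturation.

It also creates no clash. Since $e$ has only one neighbour, a new clash would be at $d$, and would involve $e$ and an old neighbour $f$, possibly $d$ itself. Realize the link of $(d,f)$ by a pair $(d',f')$ in a model of $\mathcal T$, and let $e'$ witness $\alpha$ for $d'$. By $(*)$, the number restriction applies to both $e'$ and $f'$, so $e'=f'$. Then $f$ already witnessed $\alpha$ for $d$, a contradiction.

The limit $\mathcal U_{\mathcal A}$ satisfies the existential axioms by fairness, and the number restrictions because it has no clash. The remaining axioms concern single pairs, and hold because all links are realizable. Thus $\mathcal U_{\mathcal A}$ is a model whose restriction to $\mathrm{ind}(\mathcal A)$ is $\mathcal A$.

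(2) and (3). In any model of $\mathcal T$ and an ABox, the link of a pair is realizable and contains the asserted link. Hence, on a consistent ABox, $\Phi$ does not fail and adds only entailed facts. An iteration that never fails ends in a coherent ABox. By (1), $\mathcal A$ is then consistent and this ABox is $\mathrm{cl}(\mathcal A)$. So on an inconsistent $\mathcal A$ the iteration fails, and then stays at the full ABox. Finally, if $\mathcal A$ is consistent, a saturated ABox containing $\mathcal A$ contains every $\Phi^k(\mathcal A)$, by induction on $k$. ∎

**Proof of Lemma 4.** Write $\mathcal A=\mathcal A_{\mathcal M,\mathcal D}$.

(1)⇒(2). In DL-Lite$_R$, a fact entailed by a consistent ABox follows from one assertion, and inconsistency follows from one assertion or from two that share an individual (Calvanese et al. 2007). The certain answers to an atomic query are therefore defined over the ABox by a formula of rank at most 2. Substituting the source queries gives rank at most $q+2$.

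(2)⇒(3) is immediate.

(3)⇒(2). Extend $\mathcal A$ to $\mathcal A'$ by the concept facts over $\mathrm{ind}(\mathcal A)$ that the given queries return, and let $\mathcal A''=\Phi(\mathcal A')$. If $\mathcal A$ is consistent, then $\mathcal A'\subseteq\mathcal A''\subseteq\mathrm{cl}(\mathcal A)$, and all three have the same concept facts. By (P2) and Lemma 3, $\mathcal A''$ equals $\mathrm{cl}(\mathcal A)$ and is coherent. Conversely, if $\mathcal A''$ is coherent, then its subset $\mathcal A$ is consistent. So $\mathrm{cl}(\mathcal A)$ is $\mathcal A''$ if $\mathcal A''$ is coherent, and is full otherwise. This is an FO definition.

(2)⇒(1). Introduce a concept name $X_t$ for each realizable type $t$, and a role name $P_\ell$ for each link $\ell=\ell(t,\alpha)=(t,\rho,t')$. Let $\mathcal T'$ contain $N\sqsubseteq N$ for $N\in\Sigma$, and
$$X_t\sqsubseteq A,\qquad X_t\sqsubseteq\exists P_\ell,\qquad P_\ell\sqsubseteq R,\qquad \exists P_\ell^-\sqsubseteq X_{t'}$$
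for all concept names $A\in t$ and roles $R\in\rho$. Using the $\varphi_N$, let $\mathcal M'$ generate $\mathrm{cl}(\mathcal A)$, together with $X_t(a)$ for each individual $a$ of type $t$ in $\mathrm{cl}(\mathcal A)$. The two virtual ABoxes have the same individuals.

If $\mathcal A$ is inconsistent, both specifications return all tuples. Suppose that it is consistent. By $(*)$, every model of the old instance expands to a model of the new one: interpret $X_t$ by the elements whose type contains $t$, and $P_\ell$ by the pairs whose link contains $\ell$. Hence new answers are old answers. Conversely, following its construction, we can map $\mathcal U_{\mathrm{cl}(\mathcal A)}$ homomorphically into any model of the new instance, fixing individuals and sending elements of type $t$ into $X_t$. Hence old answers are new answers. ∎

**Proof of Theorem 5.** For the first claim, compose the FO-rewritings with $\mathcal M$ and apply Lemma 4.

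For the second, vacuity implies that every clash includes a link with no realizable extension. In particular, saturated ABoxes are coherent. Let the Datalog program $\Pi$ contain the mapping assertions for concept names and, for each link $\ell$, the following rules:

- $A(x)\leftarrow\ell(x,y)$ for each concept name $A\in t$, if $\ell$ has the least realizable extension $(t,\rho,t')$;
- $A(z)\leftarrow\ell(x,y)$ for each concept name $A\in\Sigma$, if $\ell$ has no realizable extension.

In these rules, variables range over $\mathrm{ind}(\mathcal A_{\mathcal M,\mathcal D})$ and role atoms refer to $\mathcal A_{\mathcal M,\mathcal D}$. Both are defined by unions of CQs over $\mathcal S$. After substituting these, $\Pi$ is monadic and has no inequalities.

The rules are sound. If a rule of the second kind fires, all concept facts are derived. Otherwise, $\Phi$ does not fail on $\mathcal A_{\mathcal M,\mathcal D}$ extended by the derived facts, and it adds no concept fact. Its result is coherent by (P2). In both cases, $\Pi$ computes the concept facts of the closure.

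By Lemma 4, a rewriting exists iff all intensional predicates of $\Pi$ are FO-definable. This holds iff $\Pi$ is bounded (Ajtai and Gurevich 1994), which is decidable for monadic programs (Cosmadakis et al. 1988). ∎

### A.2 Proof of Theorem 7

Suppose that $\mathcal T$ has a wire. In the disjoint union of $W_n$ and $W_n^-$, the concept $B$ is entailed at exactly one of the two copies of $\mathit{out}_n$. Their neighbourhoods of radius $n-1$ are isomorphic. By locality, $\mathcal T$ is not FO-rewritable.

For the converse, call an ABox a *tree* if it has no loops and its adjacency graph is a tree. Say that $\mathcal T$ has *reach* $k\ge1$ if, whenever a consistent tree entails a concept fact $C(a)$, so does its restriction to the individuals within distance $k$ of $a$.

**Step 1: if $\mathcal T$ has reach $k$, it is FO-rewritable.** Let $\psi_C(x)$ be the disjunction of all consistent trees of depth at most $k$ that entail $C$ at their root $x$, read as CQs. Up to equivalence there are finitely many, by induction on the depth. We show that $\psi_C$ is correct on every consistent $\mathcal A$. Lemma 4, applied to the identity mapping, then completes the step.

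Let $f$ be a homomorphism from such a tree $X$ to $\mathcal A$. The facts over $\mathrm{ind}(X)$ whose images lie in $\mathrm{cl}(\mathcal A)$ form a saturated ABox containing $X$. By Lemma 3 it contains $C(x)$, so $C(f(x))\in\mathrm{cl}(\mathcal A)$.

Conversely, let $C(a)\in\mathrm{cl}(\mathcal A)$. The nodes of the unravelling $\mathcal A^u$ are the sequences $a_0\cdots a_m$ such that $a_0=a$, consecutive entries are joined by a role fact (possibly a loop), and $a_{i+1}\ne a_{i-1}$. The types of nodes, and the links between parents and children, are copied from the last entries. The neighbours of a node correspond bijectively to those of its last entry, with the same links. By (P1), all $\Phi^j(\mathcal A)$ unravel to the same set of nodes.

It follows that the finite subtrees of $\mathrm{cl}(\mathcal A)^u$ are coherent, so those of $\mathcal A^u$ are consistent. It also follows, by induction on $j$, that $\mathcal A^u$ entails $\Phi^j(\mathcal A)^u$, since each fact added by $\Phi$ follows from one type or from the link of one adjacent pair. By compactness, a finite subtree of $\mathcal A^u$ entails $C$ at the root. By reach $k$, so does its part of depth at most $k$. This part maps to $\mathcal A$, so $\psi_C(a)$ holds.

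**Step 2: if $\mathcal T$ does not have reach $k=3K+1$, it has a wire.** Here $K$ is the number of triples consisting of two links and a set of types.

For a tree $Z$ and $z\in\mathrm{ind}(Z)$, let $\Theta(Z,z)$ be the set of types that $z$ has in saturated ABoxes containing $Z$. We use the following *gluing* property. If two trees share exactly one individual, then saturated extensions of them that agree on its type combine into a saturated extension of their union, with unchanged types. To see this, restrict each extension to the individuals of its tree, delete loops, take the union, and apply (R2).

Take a counterexample $X$, $C(a)$ to reach $k$ with as few individuals as possible. Let $b$ be a leaf at maximal distance $n>k$ from $a$, and let $b=c_0,\dots,c_n=a$ be the path between them. By minimality, the tree $X^-$ obtained by deleting $b$ does not entail $C(a)$. Put
$$L=\mathrm{cl}(X^-),\qquad Y=X\cup L,\qquad U=\mathrm{cl}(X).$$
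All three are trees by (P1). Moreover, $L\subseteq Y\subseteq U$, and $L$ and $U$ are coherent.

For $1\le i<n$, let $V_i$ be the set of individuals on the side of the edge $\{c_i,c_{i+1}\}$ that contains $b$, and let $\Theta_i=\Theta(Y|_{V_i},c_i)$. Colour $i$ by the link of $(c_i,c_{i+1})$ in $L$, its link in $U$, and $\Theta_i$. Since $n-1>3K$, there are $i,j$ of the same colour with $j\ge i+3$. Define
$$H=Y|_{V_i},\quad h=c_i,\quad G=L|_{V_j\setminus V_i},\quad \mathit{in}=c_{i+1},\quad\mathit{out}=c_j,$$
and let $\rho$ be the set of roles from $c_i$ to $c_{i+1}$ in $L$. Then $\mathit{in}$ and $\mathit{out}$ are distinct and non-adjacent. Condition (W1) holds because $L$ is saturated and gives $c_i$ and $c_j$ the same type $t$.

To see that $W_m$ is consistent, build it with $U$ in place of $Y$ and $L$. The result contains $W_m$. The two cut edges have the same link in $U$, so the neighbours of each individual correspond injectively to neighbours of its original in $U$, with the same links. The result is therefore coherent.

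By gluing, $\Theta(W_m,\mathit{out}_m)$ is a function of $\Theta(W_{m-1},\mathit{out}_{m-1})$, and this function does not depend on $m$. We have $W_0=Y|_{V_i}$, $W_1=Y|_{V_j}$, and $\Theta_i=\Theta_j$. Hence $\Theta(W_m,\mathit{out}_m)=\Theta_i$ for all $m$. By Lemma 3, the type of $\mathit{out}_m$ in $\mathrm{cl}(W_m)$ is the least member $t^*$ of $\Theta_i$, and $t^*\supseteq t$.

Suppose that $t^*=t$. Glue $\mathrm{cl}(H)$ to the restriction of $L$ to $c_i$ and the individuals outside $V_i$. This gives a saturated ABox that contains $X$ but not $C(a)$, contradicting Lemma 3. So we can choose $B\in t^*\setminus t$, and (W2) holds.

**Step 3: decidability.** By the above, $\mathcal T$ is FO-rewritable iff it has reach $3K+1$. The realizable links are computable, since satisfiability in two-variable logic with counting is decidable (Grädel, Otto, and Rosen 1997). Label each node of a rooted tree with its type and its roles to the parent. By Lemma 3 and (P1), the tree is consistent iff its labels can be enlarged to a coherent labelling. It then entails $C$ at the root iff every such labelling has $C$ there. So the existence of a counterexample to reach $3K+1$ is a satisfiability problem for monadic second-order logic on finite trees, which is decidable (Thatcher and Wright 1968). ∎

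### A.3 Proofs of Section 5

**Undecidability of halting.** A *clockwise Turing machine* has a nonempty circular tape and makes deterministic moves $(q,aw)\to(q',wv)$. The state $q'$ and the word $v$, of length one or two, depend on $(q,a)$. These machines effectively simulate deterministic Turing machines (Neary and Woods 2009). We may assume that the initial tape has one letter, since the finite control can write the input.

A queue machine represents the tape by $s_{p_m}\cdots s_m$, and records the current state in the symbol appended last. A move with $|v|=1$ becomes one step with $d=1$. A move with $|v|=2$ becomes a step with $d=0$ into an intermediate state, followed by a step with $d=1$. No two consecutive steps have $d=0$.

**Proof of Lemma 8.** Let $e_0,\dots,e_n$ be the path. We show by induction on $m\le n$ that $Q$ makes $m$ steps, that $e_m$ has the label $s_m$, and that $\mathit{Ptr}(e_m,e_{p_m})$ holds. The $\mathtt{Init}$ row gives this for $m=0$.

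Consider a row stating $\mathit{Step}(e_m,e_{m+1})$. Since $\mathit{Ptr}$ is functional, its entry $u$ is $e_{p_m}$. Since labels are unique, it belongs to the table for $\delta(s_m,s_{p_m})$. Hence $Q$ makes another step, and $e_{m+1}$ has the label $s_{m+1}$. If $d=0$, the entry $v$ is $e_{p_m}$. If $d=1$, it is $e_{p_m+1}$, because $\mathit{Succ}$ is functional and contains $\mathit{Step}$. In both cases $\mathit{Ptr}(e_{m+1},e_{p_{m+1}})$ holds. ∎

**Proof of Lemma 9.** Let $Q$ halt after $n_0$ steps. Put $c=(n_0+1)\,|\mathrm{ind}(G\cup H)|$ and $k=2|\Sigma|c^2$. We show that $\Phi^{k+1}(\mathcal A)=\mathrm{cl}(\mathcal A)$ for every $\mathcal A=\mathcal A_{\mathcal M_Q,\mathcal D}$. This suffices by Lemma 4.

If one of the first $k+1$ applications of $\Phi$ fails, both sides are full. Assume that none does. Then $\mathcal A$ has no clash, so (C1)–(C3) hold.

*Overlapping rows.* Call a row *constant* if all its entries are equal. By (C3), if $r.i=r'.j$ for a forbidden pair $(i,j)$, then $r$ is constant. A constant row holds its value in columns of at least two sorts. So, again by (C3), every row containing that value is constant. Since all joins are on a shared value, this value forms a one-element component of $\mathcal A$.

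Consider now only the non-constant rows. Among them, each value has one sort, no cell has two labels, and no initial cell has a $\mathit{Step}$-predecessor. By (C1), $\mathit{Succ}$ and $\mathit{Ptr}$ are functional, and $\mathit{Step}$ is a partial injection.

*Cells and owners.* These occur only in the facts of M1. Each owner has the first type of $\kappa$, each cell has the second, and each link with a role is $\kappa$ or its inverse. Their components are therefore saturated.

*Wire values.* Let $[e,g]=\{r.w_g\mid r.x=e\}$. By (C2), these *classes* partition the remaining values. The facts of M3–M6 depend only on the classes of their arguments. For M6, this uses that all transition rows with the same $x$ have the same $y$. Hence every permutation within a class is an automorphism of $\mathcal A$.

Consider a component of wire values in which no sort belongs to $H$. Since $G$ has no loops and $\mathit{in},\mathit{out}$ are distinct and non-adjacent, each link with a role is a link of $G$, the link in (W1), or its inverse. The component is thus saturated.

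Any other component of wire values meets a class $[e_0,g]$ with $e_0$ initial. The $\mathit{Step}$-component of $e_0$ is a path starting at $e_0$, of length at most $n_0$ by Lemma 8. Role facts only join classes whose cells are equal or $\mathit{Step}$-adjacent. So the component meets at most $c$ classes.

*Counting rounds.* We have shown that every component is saturated, or splits into at most $c$ sets of interchangeable individuals. In the second case, its possible facts fall into at most $|\Sigma|(c^2+c)\le k$ orbits under permutations within these sets. By (P1), $\Phi$ acts on the component separately. Since $\Phi$ commutes with isomorphisms, each round that changes the component adds a whole orbit. Hence $\Phi^k(\mathcal A)$ is a fixpoint, and Lemma 3 applies. ∎

**Proof of Lemma 10.** Suppose that $Q$ makes at least $n=2^{1+7^{q+2}}$ steps. Take distinct cells $e_0,\dots,e_n$. The instance $\mathcal D_n$ has row 0 in $\mathtt{Init}$, with $x=e_0$. For $1\le m\le n$, it has row $m$ in the table of the $m$-th step, with
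$$(x,y,u,v)=(e_{m-1},e_m,e_{p_{m-1}},e_{p_m}).$$
Each cell has its own owner, used in all rows, and all wire entries are fresh. Let $\mathcal E$ be the disjoint union of $\mathcal D_n$ and a copy of $\mathcal D_n$ without row 0.

The instance $\mathcal E$ satisfies (C1)–(C3). Its virtual ABox is the disjoint union of $W_n$, $W_n^-$, and two-element copies of $\kappa$, which are coherent. It is therefore consistent, and $B$ is entailed at the first copy of $\mathit{out}_n$ but not at the second. By Lemma 4, a formula of rank at most $q+2$ distinguishes these two values in $\mathcal E$.

Give the index $m$ to $e_m$, to its owner, and to the wire entries of row $m$. For $m\ge1$, the indices in row $m$ lie between $p_{m-1}\ge(m-2)/2$ and $m$. Hence values with indices $i\le j$ in a common row satisfy $j+2\le2(i+2)$. The distance from $\mathit{out}_n$ to any value of index 0 is thus at least
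$$\log_2\frac{n+2}{2}>7^{q+2}.$$
Row 0 contains only values of index 0. So the two copies of $\mathit{out}_n$ have isomorphic neighbourhoods of radius $7^{q+2}$, which contradicts locality. ∎

**Proof of Theorem 11 and Corollary 12.** Theorem 5 covers the decidable cases. In the remaining case, $\mathcal T$ has a non-vacuous restriction and, by Theorem 7, a wire. The single-join mapping $\mathcal M_Q$ is computable from $Q$. By Lemmas 9 and 10, it yields a rewritable specification iff $Q$ halts. The cases can be told apart by Theorem 7, and because vacuity can be read off the realizable links.

By Lemma 10, a computable bound on the quantifier rank would give a computable bound on the running time of halting machines, which is impossible. An algorithm that always terminates, and outputs a rewriting whenever one exists, would provide such a bound. ∎

**Proof of Theorem 13.** If $\mathcal T$ is FO-rewritable, apply Theorem 5. Otherwise $\mathcal T$ has a wire. Keep $\mathcal S_Q$ and M3–M6, and replace M1 and M2 by
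$$J\wedge r.z\ne\xi\wedge\mathrm{adom}(\vec x)\leadsto N(\vec x)$$
for every constraint $J\Rightarrow r.z=\xi$ and every $N\in\Sigma$. Here $\mathrm{adom}(\vec x)$ says that the entries of $\vec x$ occur in the database. It is a union of CQs, so each of these assertions splits into finitely many of the required form.

If a constraint is violated, the virtual ABox is full, so it equals its closure and is fixed by $\Phi$. Otherwise it is generated by M3–M6 alone. The proofs of Lemmas 9 and 10 then apply, with the components of cells and owners omitted. ∎

**Proof of Theorem 14.** Identify $\Lambda$ with $\{1,\dots,|\Lambda|\}$ and use the tables of Section 5.1. For each column $z$ with label $s$, add columns $z_1,\dots,z_s$. Let each row generate

- the $\mathit{Step}$, $\mathit{Succ}$, and $\mathit{Ptr}$ facts that it states;
- for each such $z$, the $F$-path $z,z_1,\dots,z_s$, with $\mathit{End}(z_s)$ and with $\mathit{Mid}(z_i)$ for $1\le i<s$;
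- the fact $A(x)$, if it is an $\mathtt{Init}$ row.

This mapping is join-free. In a consistent instance, $\mathit{Succ}$, $\mathit{Ptr}$, and $F$ are functional. No cell has labels $s<s'$, since its $s$-th $F$-successor would be in both $\mathit{End}$ and $\mathit{Mid}$. The only new entailed facts are $A(e)$, for cells $e$ reachable along $\mathit{Step}$ from an initial cell. If $Q$ halts, Lemma 8 bounds the length of these paths, so condition (3) of Lemma 4 holds and a rewriting exists.

For the converse, build $\mathcal E$ as in the proof of Lemma 10. In place of owners and wire entries, give each $e_m$ its own $F$-path of length $s_m$, used in all rows, whose values have index $m$. The instance is consistent, and $A$ is entailed at exactly one of the two copies of $e_n$. The distance estimate is unchanged, so the conclusion of Lemma 10 holds. Both claims now follow as in the proof of Theorem 11 and Corollary 12. ∎
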